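# A Short Convergence Proof for the Adaptive Exact Penalty Algorithm Under the KKT Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short convergence proof for the adaptive exact penalty algorithm of Zhou, Zeng, and Hong. The setting is a solvable distributed problem with finite convex objective functions, closed convex constraint sets, a connected undirected graph, and nonnegative initial gains. We show that every trajectory converges to an equilibrium, and hence solves the problem, whenever some optimal solution satisfies the Karush–Kuhn–Tucker (KKT) condition. Otherwise, no trajectory converges to an equilibrium. The proof applies one elementary inequality three times, with no second Lyapunov function, nonsmooth chain rule, or invariance principle. It covers the strongly convex and quadratic cases of the original theorem in full. The remaining case, with Lipschitz objectives and no constraint qualification, is false as stated: we give a counterexample and prove the conclusion in every instance where it is true.**

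***Index Terms*—Adaptive algorithm, convergence analysis, distributed optimization, exact penalty method, saddle-point dynamics.**

## I. Introduction

Continuous-time primal-dual algorithms are a standard way for a network of agents to minimize a sum of private convex functions over the intersection of private sets. The sets can be handled by projection [2] or by an exact penalty, whose gain must exceed a threshold that the agents rarely know. Zhou, Zeng, and Hong [1] avoided this difficulty by letting each agent integrate its own constraint violation to obtain its gain. The same design was later applied to resource allocation [3].

The convergence of such algorithms is delicate, because the distance to an equilibrium need not decrease strictly. Existing proofs compensate by differentiating the Lagrangian along trajectories, by an invariance principle, or by both. For example, the proof in [1] combines two Lyapunov-like functions through set-valued Lie derivatives and then applies a nonsmooth invariance principle. For a fixed penalty gain, Niederländer and Cortés [4] obtained a strict nonsmooth Lyapunov function by adding the Lagrangian to a squared distance. The shortest related argument that we know is that of Liu *et al.* [5, Th. 3.4], which applies LaSalle's principle and differentiates the Lagrangian on the invariant set. It assumes locally Lipschitz gradients, which the distance penalty does not have.

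Another line of work starts from the inequality that bounds the derivative of a squared distance by a primal-dual gap; see Niederländer [6] for an account. Under convexity alone, it yields convergence of time averages [7], [8]. Venets [9] and Flåm and Ben-Israel [10] studied stability when the saddle inequality is strict away from the primal solutions.

The purpose of this note is to derive the convergence theorem [1, Th. 4.2] directly from the gap inequality. The multipliers eventually move slowly, so they stay near any of their cluster points for arbitrarily long times. If such a cluster point were not dual optimal, the squared distance to a suitable *nonoptimal* point would become negative. The ingredients are classical: the gap inequality and strict saddle inequality above, the passage from averages to slowly varying sequences [11], [12], and the final step of Opial's argument [13]. Our contribution is to combine them into a direct proof for this algorithm. We also determine exactly when the theorem holds, since one of its three alternative hypotheses is insufficient.

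Section II collects three textbook facts, and Section III recalls the problem and the algorithm. Section IV contains the proof and the counterexample, which is verified in the Appendix. Section V concludes the note.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $1_N$ is the all-ones vector, and $\otimes$ is the Kronecker product. For a closed convex set $\Omega$, we write $d(\cdot,\Omega)$ for the distance to $\Omega$, and $N_\Omega(s)=\{w : w^{\mathrm T}(p-s)\le 0\ \ \forall p\in\Omega\}$ for the normal cone at $s\in\Omega$. The symbol $\partial$ denotes the convex subdifferential.

## II. Preliminaries

Let $L$ be the Laplacian of a connected undirected graph on $N$ nodes with weights $a_{ij}=a_{ji}\ge0$, and put $\mathbf L=L\otimes I_n$. This matrix is symmetric and positive semidefinite, with kernel $\{1_N\otimes s: s\in\mathbb R^n\}$. Its range therefore consists of the vectors whose $N$ blocks sum to zero.

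A finite convex function on $\mathbb R^q$ is continuous. Its subdifferential is upper semicontinuous, is bounded on bounded sets, and has nonempty compact convex values [14, Secs. 10, 23, 24].

*Lemma 2.1 (sum rule [14, Th. 23.8]):* Let $\phi_1,\dots,\phi_m$ be proper convex functions on $\mathbb R^q$. Suppose that some point lies in the domain of each polyhedral $\phi_j$ and in the relative interior of the domain of every other $\phi_j$. Then $\partial\sum_j\phi_j=\sum_j\partial\phi_j$.

A *trajectory* of $\dot\eta\in\mathcal F(\eta)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere and cannot be extended forward in time. An *equilibrium* is a point $\eta$ with $0\in\mathcal F(\eta)$.

*Lemma 2.2 (see [15, Ch. 2]):* Let $\mathcal F$ be upper semicontinuous on $\mathbb R^q$ and bounded on bounded sets, with nonempty compact convex values. Then a trajectory starts from every point, and every bounded trajectory is defined and Lipschitz on $[0,\infty)$.

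*Lemma 2.3 (Barbalat [16, Lemma 8.2]):* A uniformly continuous integrable function on $[0,\infty)$ tends to zero at infinity.

## III. Problem Formulation and Algorithm

### A. Problem Formulation

With $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$, the agents seek to solve

$$
\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t. } x_i\in\Omega_i,\ \ x_i=x_j,\ \ i,j=1,\dots,N. \tag{1}
$$

*Assumption 3.1:* The graph is undirected and connected, each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $\Omega_i$ is closed and convex, and (1) has a solution. Its optimal value is denoted by $f^*$.

In [1], one of the following is assumed in addition.

- (a) Every $f_i$ is Lipschitz on $\mathbb R^n$.
- (b) Every $f_i$ is strongly convex, and $\bigcap_i\Omega_i$ has nonempty interior.
- (c) Every $f_i$ is quadratic, every $\Omega_i$ is compact, and $\bigcap_i\Omega_i$ has nonempty interior.

We work instead with the KKT condition.

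*Condition (K):* Some solution $x^*=1_N\otimes s$ of (1) satisfies

$$
0\in\sum_{i=1}^N\big(\partial f_i(s)+N_{\Omega_i}(s)\big).
$$

### B. Distributed Algorithm

Write $d_i=d(\cdot,\Omega_i)$, which is a finite convex function. The algorithm of [1] is

$$
\begin{cases}
\dot x_i\in-\partial f_i(x_i)-c_i\,\partial d_i(x_i)-\sum_j a_{ij}(\lambda_i-\lambda_j)-\sum_j a_{ij}(x_i-x_j)\\
\dot\lambda_i=\sum_j a_{ij}(x_i-x_j)\\
\dot c_i=d_i(x_i).
\end{cases} \tag{2}
$$

Lemma 2.2 applies to (2). Throughout, $x(0)$ and $\lambda(0)$ are arbitrary and $c_i(0)\ge0$. Theorem 4.2 of [1] asserts that, under Assumption 3.1 and any one of (a)–(c), every trajectory with positive initial gains converges to an equilibrium, and $x(t)$ converges to a solution of (1).

We treat the gains as multipliers. Put $y=(\lambda,c)$ and $\eta=(x,y)$. Since $\dot c_i\ge0$, the vector $y(t)$ stays in $Y=\mathbb R^{nN}\times\mathbb R^N_{\ge0}$. Define

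$$
G(x)=\big(\mathbf Lx,\ d_1(x_1),\dots,d_N(x_N)\big),\qquad
H(x,y)=f(x)-f^*+\tfrac12x^{\mathrm T}\mathbf Lx+y^{\mathrm T}G(x).
$$

For $y\in Y$, the function $H(\cdot,y)$ is convex, and Lemma 2.1 turns (2) into

$$
\dot x\in-\partial_xH(x,y),\qquad \dot y=G(x). \tag{3}
$$

Thus $(x,y)$ is an equilibrium exactly when $G(x)=0$ and $x$ minimizes $H(\cdot,y)$. Moreover, $G(x)=0$ means that $x$ is feasible, and in that case $H(x,\cdot)\equiv f(x)-f^*$. In particular,

$$
H(x,\cdot)\equiv0\quad\text{for every solution } x \text{ of (1)}. \tag{4}
$$

## IV. Main Results

Assumption 3.1 is in force in this section. The first lemma relates (K) to the hypotheses and the conclusion of [1].

*Lemma 4.1:* Condition (K) holds in each of the following situations.

i) Some point lies in each polyhedral $\Omega_i$ and in the relative interior of every other $\Omega_i$. This includes (b) and (c).

ii) Algorithm (2) has an equilibrium with $y\in Y$.

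*Proof:* i) If $1_N\otimes s$ solves (1), then $s$ minimizes the sum of the $f_i$ and the indicator functions of the $\Omega_i$. The subdifferentials of these indicators are the normal cones, so Lemma 2.1 gives (K).

ii) At such an equilibrium, $x=1_N\otimes s$ is feasible and minimizes $H(\cdot,y)$, so it solves (1). Summing the first line of (2) over $i$ gives $0\in\sum_i(\partial f_i(s)+c_i\partial d_i(s))$. Since $d_i$ vanishes on $\Omega_i$, the subgradient inequality shows that $\partial d_i(s)\subset N_{\Omega_i}(s)$. ■

Next, we write down a multiplier for which the penalty is exact.

*Lemma 4.2:* Under (K), there is $y^*\in Y$ such that $H(\cdot,y^*)$ is nonnegative and vanishes only at solutions of (1).

*Proof:* Take $g_i\in\partial f_i(s)$ and $w_i\in N_{\Omega_i}(s)$ with $\sum_i(g_i+w_i)=0$, and stack them into vectors $g$ and $w$. Then $g+w$ lies in the range of $\mathbf L$. Choose $y^*=(\lambda^*,c^*)$ with

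$$
\mathbf L\lambda^*=-(g+w),\qquad c_i^*=\|w_i\|+1 .
$$

Given $x$, let $p_i$ be the point of $\Omega_i$ nearest to $x_i$. Using $\mathbf Lx^*=0$ and then $w_i^{\mathrm T}(p_i-s)\le0$, we obtain

$$
\begin{aligned}
f(x)-f^*+\lambda^{*\mathrm T}\mathbf Lx
&\ge(g+\mathbf L\lambda^*)^{\mathrm T}(x-x^*)=-\sum_i w_i^{\mathrm T}(x_i-s)\\
&\ge-\sum_i w_i^{\mathrm T}(x_i-p_i)\ge-\sum_i\|w_i\|\,d_i(x_i).
\end{aligned}
$$

Hence $H(x,y^*)\ge\frac12x^{\mathrm T}\mathbf Lx+\sum_id_i(x_i)\ge0$. If $H(x,y^*)=0$, then $x$ is feasible, and therefore $f(x)-f^*=H(x,y^*)=0$. ■

The only estimate that we need along trajectories is the classical gap inequality (cf. [6, Sec. 2]).

*Lemma 4.3:* For every trajectory, every fixed $(u,v)\in\mathbb R^{nN}\times Y$, and almost every $t$,

$$
\frac{d}{dt}\,\frac12\|\eta(t)-(u,v)\|^2\le H(u,y(t))-H(x(t),v). \tag{5}
$$

*Proof:* By (3), we have $(x-u)^{\mathrm T}\dot x\le H(u,y)-H(x,y)$ and $(y-v)^{\mathrm T}\dot y=H(x,y)-H(x,v)$. Add the two relations. ■

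We can now prove the convergence theorem.

*Theorem 4.1:* Let Assumption 3.1 hold, and let the initial gains be nonnegative. If (K) holds, then every trajectory of (2) is defined on $[0,\infty)$ and converges to an equilibrium $(\bar x,\bar\lambda,\bar c)$, where $\bar x$ solves (1). If (K) fails, then no trajectory converges to an equilibrium.

*Proof:* The second assertion follows from Lemma 4.1(ii), because $Y$ is closed. For the first, take $x^*$ from (K) and $y^*$ from Lemma 4.2. We apply (5) at three points $(u,v)$.

*Step 1: the point $(x^*,y^*)$.* By (4), the right-hand side of (5) is $-H(x(t),y^*)\le0$. Hence the trajectory is bounded, so it is defined and Lipschitz on $[0,\infty)$, and

$$
\int_0^\infty H(x(t),y^*)\,dt<\infty .
$$

The integrand is uniformly continuous, since $x(\cdot)$ is bounded and Lipschitz and $H$ is continuous. It tends to zero by Lemma 2.3. By Lemma 4.2, every cluster point of $x(t)$ solves (1), and consequently

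$$
\dot y(t)=G(x(t))\to0. \tag{6}
$$

Choose $t_k\to\infty$ such that $\eta(t_k)$ converges, say to $\bar\eta=(\bar x,\bar y)$. Then $\bar x$ solves (1) and $\bar y\in Y$.

*Step 2: the point $(u,y^*)$, with $u$ arbitrary.* Fix $T>0$ and integrate (5) over $[t_k,t_k+T]$. Discarding the final squared distance and using $H(\cdot,y^*)\ge0$, we get

$$
-\tfrac12\|\eta(t_k)-(u,y^*)\|^2\le\int_0^T H\big(u,y(t_k+\tau)\big)\,d\tau .
$$

By (6), $y(t_k+\tau)\to\bar y$ uniformly for $\tau\in[0,T]$. Letting $k\to\infty$ gives

$$
-\tfrac12\|\bar\eta-(u,y^*)\|^2\le T\,H(u,\bar y).
$$

Since $T$ is arbitrarily large, $H(u,\bar y)\ge0$ for every $u$. By (4), $H(\bar x,\bar y)=0$, so $\bar x$ minimizes $H(\cdot,\bar y)$. As $G(\bar x)=0$, the point $\bar\eta$ is an equilibrium.

*Step 3: the point $(\bar x,\bar y)$.* By (4) and Step 2, the right-hand side of (5) is $-H(x(t),\bar y)\le0$. Thus $\|\eta(t)-\bar\eta\|$ is nonincreasing. It tends to zero along $t_k$, so $\eta(t)\to\bar\eta$. ■

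*Remark 4.1:* Together with Lemma 4.1(i), Theorem 4.1 proves cases (b) and (c) of [1, Th. 4.2]. It does so without using strong convexity, quadratic structure, or compactness, and it allows zero initial gains. Under (a), it proves the conclusion whenever (K) holds, for instance when $\bigcap_i\Omega_i$ has nonempty interior or all the sets are polyhedral. When (K) fails, the conclusion is false. Hence no valid instance of [1, Th. 4.2] is left out.

*Remark 4.2:* The derivative of $\|\eta-(x^*,y^*)\|^2$ vanishes whenever $x=x^*$, whatever the value of $y$. This function therefore does not detect a wrong multiplier, which is the obstacle described in [1, Remark 4.3]. Step 2 overcomes it by moving the center of the same quadratic from $x^*$ to $u$. This replaces the second Lyapunov function of [1], its derivative and lower bound, the tuning of its weight, and the invariance principle. In addition, Lemma 4.3 replaces the case analysis based on the formula for $\partial d_i$, and Lemmas 4.1(i) and 4.2 replace three separate exactness arguments. Unlike [1], [4], and [5], the proof differentiates nothing along trajectories except squared Euclidean distances.

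Finally, we show that (a) alone does not guarantee even the convergence of $x(t)$.

*Example 4.1:* Let $N=2$, $n=3$, and $a_{12}=1$. For $p=(p_1,p_2,p_3)$, set $f_1(p)=-p_2$, $f_2(p)=0$, and

$$
\Omega_1=\{p: p_1\ge0,\ p_3\ge0,\ p_2^2\le2p_1p_3\},\qquad \Omega_2=\{p: p_3=0\}.
$$

The intersection is the ray $\{(p_1,0,0):p_1\ge0\}$, on which the objective is zero. Thus Assumption 3.1 and (a) hold. Nevertheless, *$x(t)$ is unbounded along every trajectory of (2) with nonnegative initial gains*, as shown in the Appendix.

The step of [1] that fails here is its Lemma 2.2, which asserts that a sum of distance penalties is exact without any regularity condition on the intersection (see [17] for such conditions). At the points $(k^3/2,\,k,\,1/k)\in\Omega_1$, the function $f_1+f_2+c_1d_1+c_2d_2$ equals $-k+c_2/k$. It is therefore unbounded below for every choice of gains.

## V. Conclusion

For solvable convex problems over connected undirected graphs, and with nonnegative initial gains, the adaptive exact penalty algorithm converges to an equilibrium exactly when the KKT condition holds at some solution. Three applications of the gap inequality establish convergence. The first identifies the primal cluster points, the second identifies the dual ones, and the third shows that the whole trajectory converges. Lipschitz continuity of the objectives cannot replace the KKT condition.

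## Appendix
## Verification of Example 4.1

The right-hand side of (2) grows at most linearly in this example, so every trajectory is defined on $[0,\infty)$. Put $\sigma=x_1+x_2\in\mathbb R^3$. The coupling terms cancel in the sum, and the subgradients of $d_2(p)=|p_3|$ have zero first and second coordinates. Hence, for almost every $t$,

$$
\dot\sigma_1=\xi_1,\qquad\dot\sigma_2=1+\xi_2\qquad\text{for some }\xi\in-c_1\partial d_1(x_1).
$$

Since $d_1$ is $1$-Lipschitz, $\|\xi\|\le c_1$. Since $\Omega_1$ is a convex cone, $d_1(x_1+p)\le d_1(x_1)$ for all $p\in\Omega_1$, and the subgradient inequality gives $\xi^{\mathrm T}p\ge0$ for all such $p$. The cone $\Omega_1$ is a rotation of the second-order cone and is therefore self-dual, so $\xi\in\Omega_1$. It follows that

$$
\dot\sigma_1\ge0,\qquad(\dot\sigma_2-1)^2=\xi_2^2\le2\xi_1\xi_3\le2c_1\dot\sigma_1. \tag{7}
$$

Suppose that $x(t)$ is bounded. Then $\sigma_2$ is bounded, and the nondecreasing function $\sigma_1$ converges. Also, $\dot c_1=d_1(x_1)$ is bounded, so $c_1(t)\le Mt$ for some $M$ and all $t\ge1$. For $T\ge1$, the Cauchy–Schwarz inequality and (7) give

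$$
\left(\frac{\sigma_2(2T)-\sigma_2(T)}{T}-1\right)^2
\le\frac1T\int_T^{2T}(\dot\sigma_2-1)^2\,dt
\le4M\big(\sigma_1(2T)-\sigma_1(T)\big).
$$

As $T\to\infty$, the left-hand side tends to $1$ and the right-hand side tends to $0$, a contradiction. ■
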